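\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\epsilon}
\newcommand{\WMin}{\mathrm{WMin}\,}

\title{The Worst-Case Complexity of Polyblock Outer Approximation in Monotonic and Strictly Quasiconvex Multiobjective Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article determines how many iterations the classical polyblock algorithm of monotonic optimization can need to reach a tolerance $\eps$ in dimension $p$. The worst case is $\Theta(1/\eps)$ for $p=2$, $\exp\Theta(\ln^2(1/\eps))$ for $p=3$, and $\exp\Theta(p\ln p/\eps)$ for $p\ge4$. From dimension four on, the algorithm can therefore be exponentially slower than a grid search. The result holds for Tuy's best-first rule with a linear objective and for the largest-gap rule of strictly quasiconvex multiobjective programming. The lower bounds are attained by linear fractional programs, however ties are broken and although every improper vertex is removed at once. Depth-first selection, in contrast, is polynomial in every fixed dimension. Small explicit examples are given, including one in five variables that needs more than $10^{34}$ iterations to reduce the initial gap tenfold.
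\end{abstract}

\section{Introduction}

We study the cost of outer approximation for the multiobjective program
\begin{equation}
\mathrm{Vmin}\ f(x)\quad\text{s.t.}\quad x\in\cS. \tag{QVP}
\end{equation}
Here $\cS\subset\R^n$ is nonempty, compact and convex, and $f=(f_1,\dots,f_p)$, $p\ge2$. Each $f_i$ is continuous and \emph{strictly quasiconvex}: if $f_i(x)<f_i(x')$, then $f_i<f_i(x')$ on the open segment between $x$ and $x'$. Convex functions and linear fractional functions with positive denominator have this property. The relations $\le$ and $<$ between vectors are componentwise, so $a\not\le b$ means that $a_i>b_i$ for some $i$. We write $\Y=f(\cS)$ and $\Y^+=\Y+\R^p_+$. The set $\WMin\Y^+$ consists of those $w\in\Y^+$ for which no $y\in\Y^+$ satisfies $y<w$. Together with (QVP) we consider the monotonic program
\begin{equation}
\varphi^*=\min\{\varphi(y)\mid y\in\Y\}, \tag{MP}
\end{equation}
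where $\varphi$ is continuous and nondecreasing in each variable.

The basic method for monotonic programs is the polyblock algorithm of Tuy \cite{Tuy} and Rubinov, Tuy and Mays \cite{RTM}. It encloses $\Y$ in a finite union of boxes. Each iteration selects one vertex of this union, projects it onto the boundary of $\Y^+$, replaces it by $p$ new vertices and removes the redundant ones. This scheme has been applied to generalized fractional programming \cite{PT} and to power control in wireless networks \cite{QZH}. Thang and Anh \cite{TA} used it to approximate the whole weakly efficient set of (QVP).

The speed of the method is much less well understood than its convergence. There is a second version, with a \emph{complete update}, which replaces every vertex lying strictly below the projected point (see \cite{TAT}, and \cite{KLV} for the multiobjective counterpart). A volume argument bounds its number of iterations by $O(\eps^{-p})$. Rashwan \cite{Ras} recently recorded this bound. For a variant without the complete update he bounded the iterations by the size of the tree of all conceivable vertices, and described that estimate as very conservative. In \cite[Lemma 4.4]{TA} the volume argument is applied to the single-vertex update itself. The three-objective experiment of that paper suggests a different behaviour. Halving the tolerance twice raises the number of computed outcome points from $606$ to $13{,}450$ and then to $1{,}011{,}221$, whereas growth of order $\eps^{-3}$ would give a factor of $8$ each time. We know of no earlier superpolynomial lower bound in fixed dimension.

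We show that the worst-case number of iterations of the single-vertex method on the unit box is
\[
\Theta(1/\eps)\quad(p=2),\qquad
\exp\Theta\big(\ln^2(1/\eps)\big)\quad(p=3),\qquad
\exp\Theta\big(p\ln p/\eps\big)\quad(p\ge4),
\]
with absolute constants (Theorem \ref{thm:main}). The upper bounds hold for every selection rule. The lower bounds hold for the best-first rule of \cite{Tuy} and for the largest-gap rule used in the convergence proof of \cite{TA}. For comparison, $O(\eps^{-(p-1)})$ projections from a fixed grid locate the whole boundary within $\eps$. The result is thus an analogue, for polyblocks, of the theorem of Klee and Minty \cite{KM} on the simplex method.

We also identify what governs the cost. If $\varphi$ is linear, with weights that sum to one and are at least $\eta$, then for $p\ge4$ the worst-case exponent of $1/\eps$ is of order $(\ln p)/\eta$ (Theorem \ref{thm:weights}). Depth-first selection needs only $O(\eps^{-2p})$ iterations with the same update (Theorem \ref{thm:dfs}).

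Section 2 collects the facts on copolyblocks that we need and constructs linear fractional programs with prescribed outcome points. Section 3 states the algorithm, and Section 4 proves the bounds. Section 5 gives small explicit instances, and Section 6 concludes.

\section{Theoretical preliminaries}

\subsection{The gap function and the cuts of a copolyblock}

Let $e=(1,\dots,1)$ and let $e^1,\dots,e^p$ be the unit vectors. After scaling we may assume $\Y\subseteq[0,e]$. The \emph{gap} of $v\in\R^p$ and its \emph{projection} are
\[
t(v)=\min\{t\mid v+te\in\Y^+\}=\min_{x\in\cS}\max_i\,(f_i(x)-v_i),\qquad w(v)=v+t(v)e .
\]
The point $w(v)$ is the only point of $\WMin\Y^+$ on the line $v+\R e$. We have $t(0)\le1$ and
\begin{equation}\label{eq:mono}
t(v')\le t(v)-s\qquad\text{whenever } v'\ge v+se .
\end{equation}

A finite set $V\subset[0,e]$ generates the \emph{copolyblock} $P(V)=\bigcup_{v\in V}[v,e]$. We keep $V$ an antichain, that is, a set of pairwise incomparable points. In the terminology of \cite{Tuy}, all vertices are proper.

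Let $v\in V$ have positive gap. Its \emph{child in direction $i$} is $v+t(v)e^i$. A child is \emph{retained} if it lies in $[0,e]$ and no member of $V\setminus\{v\}$ is less than or equal to it. To \emph{cut} $v$ is to replace it in $V$ by its retained children.

\begin{proposition}\label{prop:cut}
After a cut, $V$ is again an antichain. If $\Y\subseteq P(V)$ before the cut, then the same holds afterwards.
\end{proposition}

\begin{proof}
The children of $v$ are pairwise incomparable. None is below a member of $V\setminus\{v\}$, since $v$ is not, and no retained child is above one. Let $y\in\Y$ with $y\ge v$. Since $y<w(v)$ is impossible, $y$ is above some child. That child lies in $[0,e]$, so it is either retained or above a member of $V\setminus\{v\}$.
\end{proof}

In particular, a vertex leaves $V$ only when it is cut.

\subsection{Linear fractional programs with prescribed outcome points}

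Call a finite nonempty set $W\subset[0,e]$ \emph{admissible} if every $w\in W$ has a nonempty index set $I(w)$ with the following property: each $z\in W$ either agrees with $w$ on $I(w)$ or satisfies $z_i>w_i$ for some $i\in I(w)$. An antichain is admissible, with $I(w)=\{1,\dots,p\}$.

\begin{lemma}\label{lem:real}
Let $W$ be admissible and let $\delta>0$. There is a problem (QVP) with linear fractional objectives on a simplex such that
\[
\Y\subseteq[0,e],\qquad W\subseteq\WMin\Y^+,\qquad \Y\subseteq W-\delta e+\R^p_+ .
\]
\end{lemma}

\begin{proof}
Let $\cS$ be the set of probability vectors $x=(x_z)_{z\in W}$. For $L>0$ put
\[
f_i(x)=\frac{\sum_z x_z z_i\exp(Lz_i)}{\sum_z x_z\exp(Lz_i)} .
\]
Then $W\subseteq\Y\subseteq[0,e]$. The function $\psi(u)=u\exp(Lu)$ satisfies $\psi\ge-1/L$, and $\psi(u)\ge u$ for $u\ge0$. For any $w\in W$,
\begin{equation}\label{eq:mean}
f_i(x)-w_i=\frac{\sum_z x_z\psi(z_i-w_i)}{\sum_z x_z\exp(L(z_i-w_i))}.
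\end{equation}
By admissibility, $\sum_{i\in I(w)}\psi(z_i-w_i)\ge0$ for all $z,w\in W$ once $L$ is large. The numerators in \eqref{eq:mean} then have a nonnegative sum over $i\in I(w)$, so $f(x)<w$ is impossible. Finally, given $x$, choose $w$ with $x_w\ge1/|W|$. The denominator in \eqref{eq:mean} is at least $x_w$, so $f(x)\ge w-(|W|/L)e$. It remains to take $L\ge|W|/\delta$.
\end{proof}

For this problem, $v+se\in W$ implies $t(v)=s$. The lemma therefore lets us prescribe the gaps of finitely many points.

\section{The algorithm and its selection rules}

\noindent\textbf{Algorithm POA.} The input is a tolerance $\eps\in(0,1)$ and a selection rule.
\begin{enumerate}
\item Set $V\gets\{0\}$.
\item Let the rule either stop or select a vertex $v\in V$ with $t(v)>\eps$.
\item Cut $v$ and return to Step 2.
\end{enumerate}
We consider three rules.
\begin{itemize}
\item \emph{Largest gap.} Take $v\in V$ with the largest gap. Stop if $t(v)\le\eps$.
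\item \emph{Best-first.} Take $v\in V$ with the smallest value of $\varphi$. Stop if $t(v)\le\eps$, or if a known outcome $y\in\Y$ satisfies $\varphi(y)-\varphi(v)\le\eps$.
\item \emph{Depth-first.} Among the vertices with gap greater than $\eps$, take one created most recently. Among children of the same vertex, take the one with the smallest direction. Stop if there is no such vertex.
\end{itemize}

We measure a run by its number $N$ of cuts. The number of gap evaluations lies between $N$ and $pN+1$. The vertices that ever belong to $V$ form the \emph{tree of the run}. Its root is $0$, and its edges, called \emph{steps}, join each cut vertex to its retained children. Every step is longer than $\eps$, and by \eqref{eq:mono} the gap does not increase along a path.

A \emph{linear objective} will mean $\varphi(y)=\langle c,y\rangle$ with $c\ge0$ and $\sum_ic_i=1$. For such an objective,
\begin{equation}\label{eq:deficit}
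t(v)=\varphi(w(v))-\varphi(v)\ge\varphi^*-\varphi(v).
\end{equation}
Hence the best-first rule cannot stop while $V$ contains a vertex with $\varphi(v)<\varphi^*-\eps$.

\begin{remark}
With a free choice of $v$, POA is the algorithm of \cite{TA} with direction $e$, up to a factor $\sqrt p$ in the tolerance. We take the sign of the update from the worked example there. We read the removal step in the strongest way, so that all improper vertices and all points outside the box disappear immediately.
\end{remark}

\begin{remark}
In \cite{Tuy,QZH} one maximizes, and a vertex is projected along the ray to the origin. The substitution $z_i=\exp(-y_i)$ turns POA into that form, because it maps $v+te$ to $\exp(-t)$ times the image of $v$. Tolerances change by bounded factors. A linear objective becomes the weighted product $\prod_i z_i^{c_i}$, which is the type of objective used in \cite{QZH}.
\end{remark}

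\section{The complexity of Algorithm POA}

\subsection{Upper bounds for arbitrary rules}

Put $m=\lfloor1/\eps\rfloor+1$. All upper bounds in this paper use only that $\Y$ is a nonempty compact subset of $[0,e]$. The first two are routine counting and packing arguments (compare \cite{Ras}).

\begin{lemma}\label{lem:tree}
A path has at most $m-1$ steps in each direction. Hence $N\le p^{\,p/\eps+1}$.
\end{lemma}

\begin{proof}
A step raises one coordinate by more than $\eps$, and coordinates stay in $[0,1]$. So the tree has depth at most $p/\eps$, and each vertex has at most $p$ children.
\end{proof}

\begin{lemma}\label{lem:two}
If no vertex is strictly below the projection of a previously cut vertex, then $N\le p\lceil2/\eps\rceil^{p-1}$. This condition holds for every $p$ when cuts are replaced by complete updates. For $p=2$ it holds in every run of POA.
\end{lemma}

\begin{proof}
Let $v$ be cut before $v'$, and let $w,w'$ be their projections. For some $i$ we have $v'_i\ge w_i$, so $w'_i-w_i>\eps$. For some $j$ we have $w'_j\le w_j$. Thus $(v'_i-v_i)-(v'_j-v_j)>\eps$. The points $v-(\min_kv_k)e$, taken over all cut vertices, are therefore more than $\eps/2$ apart in the maximum norm. They lie on $p$ facets of $[0,e]$, and each facet is covered by $\lceil2/\eps\rceil^{p-1}$ cubes of side $\eps/2$. This gives the bound.

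The complete update removes all points strictly below $w$, so it satisfies the condition. Now let $p=2$, and let $v,v'$ be distinct members of $V$ with last common ancestor $u$. They descend from different children of $u$, so their componentwise maximum is at least $w(u)$ and lies in $\Y^+$. If $v$ is cut, then $v<w(v)$, and hence $v'<w(v)$ is impossible. The children of $v$ are not strictly below $w(v)$ either, and the property passes to descendants.
\end{proof}

\begin{lemma}\label{lem:three}
If $p=3$, every run satisfies $N\le2(6m^3)^{1+\log_2(1/\eps)}$.
\end{lemma}

\begin{proof}
Let $\{i,j,k\}=\{1,2,3\}$ and let $u$ be a vertex of the tree. Let $D$ consist of $u$ and its descendants that are reached without a step in direction $k$. We first show that $|D|\le2m^3$.

Call $v\in D$ a \emph{fork} if its children in directions $i$ and $j$ are both retained. Suppose that two forks $v,v'$ satisfy $|v_i-v'_i|<\eps$ and $|v_j-v'_j|<\eps$, and that $v$ is cut first. Just before that cut, $V$ contains a vertex $z\in D$ which is $v'$ or an ancestor of $v'$. Since steps are longer than $\eps$, we have $z\ne v$. Moreover,
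\[
z_k=v_k,\qquad z_i<v_i+\eps,\qquad z_j<v_j+\eps .
\]
As $V$ is an antichain, $z_i<v_i$ or $z_j<v_j$. In the first case $z\le v+t(v)e^j$, and in the second $z\le v+t(v)e^i$. Either way $v$ is not a fork, a contradiction. So $D$ has at most $m^2$ forks and at most $m^2+1$ leaves. A path in $D$ has at most $2m-1$ vertices, and hence $|D|\le(m^2+1)(2m-1)\le2m^3$.

Now split the path from $0$ to a cut vertex into consecutive \emph{stretches} and a remainder. A stretch ends as soon as it has used all three directions, and the remainder omits a direction. All steps of a stretch from $v$ to $v'$ have length at least $t(v')$. Thus $v'\ge v+t(v')e$, and \eqref{eq:mono} gives $t(v')\le t(v)/2$. There are therefore at most $\log_2(1/\eps)$ stretches. A stretch is a path avoiding some direction $k$, followed by one step in direction $k$. So at most $6m^3$ stretches start at a given vertex, and likewise at most $6m^3$ remainders. Summing over the number of stretches proves the bound.
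\end{proof}

\subsection{A lower bound for three objectives}

In the next construction the vertices travel along lines parallel to $e^1$. Each line generates many almost coincident new lines. The gaps are chosen so that the lines are processed in an order in which none makes another redundant.

\begin{lemma}\label{lem:low3}
Let $R\ge1$ be an integer and let $\eps<\frac14(\frac6{25})^R$. There is a linear fractional problem with $p=3$ on which the largest-gap rule, and the best-first rule with $c=(0,\frac25,\frac35)$, make at least $R^{-R}(25/6)^{R(R-1)/2}$ cuts, however ties are broken.
\end{lemma}

\begin{proof}
\emph{Step 1: a planar pattern.} We first work in the plane of coordinates $2$ and $3$. Let $(i_j,k_j)=(2,3)$ for even $j$ and $(i_j,k_j)=(3,2)$ for odd $j$. Starting from $u^0=0$ and $\tau_0=1/4$, put
\[
u^{j+1}=u^j+\tau_je^{i_j},\qquad \tau_{j+1}=(1-c_{i_j})\tau_j,\qquad \omega^j=u^j+\tau_j(1,1).
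\]
Then $\varphi(u^j)=\frac14-\tau_j$, $\varphi(\omega^j)=\frac14$ and $\tau_{2r}=\frac14(\frac6{25})^r$. Since $\omega^{j+1}-\omega^j=(-1)^j\tau_j(\frac35,-\frac25)$ and the $\tau_j$ decrease strictly, the points $\omega^j$ are distinct. Hence they are pairwise incomparable. Also,
\begin{equation}\label{eq:out}
u^l_{k_j}<\omega^j_{k_j}\qquad\text{for all } j,l.
\end{equation}
For $l\le j$ this follows from $u^l\le u^j<\omega^j$. For $l>j$ it follows from $u^l_{i_j}\ge\omega^j_{i_j}$ and $\varphi(u^l)<\varphi(\omega^j)$.

\emph{Step 2: the instance.} Let $\delta>0$ be small. Asymptotic notation refers to $\delta\to0$, with constants depending only on $R$. We define a set $T\subset\R^3$ whose points have \emph{stages} $0,\dots,2R$. To a point $v$ of stage $j$ we assign the number $\tilde t(v)$ for which $w=v+\tilde t(v)e$ satisfies
\begin{equation}\label{eq:planes}
\begin{aligned}
\delta^{j+1}w_1+\delta(w_2-\omega^j_2)+(w_3-\omega^j_3)&=0&&\text{if $j$ is even},\\
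(w_2-\omega^j_2)+\delta(w_3-\omega^j_3)&=0&&\text{if $j$ is odd}.
\end{aligned}
\end{equation}
The points of a stage are arranged in \emph{lines}. A line consists of a \emph{head} and its successive images under $v\mapsto v+\tilde t(v)e^1$, as long as the first coordinate is at most $1/2$. The only head of stage $0$ is the origin. For $j<2R$, the heads of stage $j+1$ are the points $v+\tilde t(v)e^{i_j}$. Here $v$ runs over all points of stage $j$ if $j$ is even, and over the heads of stage $j$ if $j$ is odd.

By induction on $j$, the points of stage $j$ satisfy
\begin{equation}\label{eq:macro}
(v_2,v_3)=u^j+O(\delta),\qquad\tilde t(v)=\tau_j+O(\delta).
\end{equation}
So $T$ is finite, and $W=\{v+\tilde t(v)e\mid v\in T\}$ lies in $[0,e]$. The set $W$ is admissible, with $I(w)=\{1,2,3\}$ in even stages and $I(w)=\{2,3\}$ in odd stages. For two points of the same stage this follows from \eqref{eq:planes}. For different stages it follows from \eqref{eq:macro} and the incomparability of the $\omega^j$.

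Lemma \ref{lem:real} gives a problem with $t=\tilde t$ on $T$ and $\varphi^*\ge\frac14-O(\delta)$. Since $\tau_{2R}>\eps$, neither rule stops while $V$ meets $T$. By \eqref{eq:macro}, both rules prefer lower stages within $T$.

\emph{Step 3: comparison of lines.} We claim the following.
\begin{enumerate}
\item[(A)] Two lines of stage $j$ differ in coordinate $k_j$. Both rules strictly prefer every point of the line with the smaller coordinate $k_j$ to every point of the other line.
\item[(B)] The heads of a stage are pairwise incomparable.
\end{enumerate}
Take two lines of stage $j$. Their ancestries separate at two different points of a single line of some even stage $l<j$. Write $\Delta$ for differences between the two ancestries. At the two points of separation, $\tau_l/2\le|\Delta v_1|\le1/2$, and \eqref{eq:planes} gives
\[
\theta:=\Delta t=-\frac{\delta^{l+1}\Delta v_1}{1+\delta+\delta^{l+1}} .
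\]
Thus $|\theta|$ has exact order $\delta^{l+1}$. The two heads of stage $l+1$ differ by $(\Delta v_1,\theta,0)$, so they are incomparable.

For any two points on the respective lines of a stage $s$ with $l<s\le j$, we have
\[
(\Delta v_2,\Delta v_3)=\theta(\alpha_s,-\beta_s)+o(\theta),\qquad
\Delta t=-\Delta v_{k_s}+o(\theta).
\]
This follows by induction from \eqref{eq:planes}, because $\delta^{s+1}=o(\theta)$. The pair $(\alpha,\beta)$ equals $(1,0)$ at stage $l+1$. It becomes $(\alpha,\alpha+\beta)$ after an odd stage and $(\alpha+\beta,\beta)$ after an even stage. Both entries are positive from stage $l+2$ on, which completes the proof of (B).

Furthermore, $2\alpha_s>3\beta_s$ in odd stages and $2\alpha_s<3\beta_s$ in even stages. Indeed, if $2\alpha>3\beta\ge0$, then $2\alpha<3(\alpha+\beta)$ and $2(2\alpha+\beta)>3(\alpha+\beta)$. Since $\Delta\varphi=\theta(2\alpha_s-3\beta_s)/5+o(\theta)$, the three numbers $\Delta v_{k_s}$, $-\Delta t$ and $\Delta\varphi$ are nonzero and have the same sign. This is (A).

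\emph{Step 4: every point of $T$ is cut.} Consider the following children of points of $T$:
\begin{itemize}
\item children in direction $1$ whose first coordinate exceeds $1/2$;
\item children in direction $k_j$ of points of stage $j$;
\item children in direction $2$ of points of stage $2R$.
\end{itemize}
By \eqref{eq:out} and \eqref{eq:macro}, each has a coordinate larger than the same coordinate of every point of $T$. Neither they nor their descendants can prevent a point of $T$ from being retained, so we ignore them.

The only other children outside $T$ are the children in direction $3$ of non-head points of odd stages. We show by induction over the run that these are never retained, and that children in $T$ always are.

Suppose that $v\in T$ of stage $j$ is cut. Lower stages are preferred, so no point of stage $j+1$ has been cut yet. By (A), each other member of $V\cap T$ is either a point of stage $j$ with larger coordinate $k_j$, or a head of stage $j+1$. Let $g\in T$ be a child of $v$. Since $g_{k_j}=v_{k_j}$, no member of the first kind is below $g$. No member of the second kind is below $g$ either: use \eqref{eq:macro} if $g$ has stage $j$, and (B) if $g$ has stage $j+1$. Thus $g$ is retained.

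If $j$ is odd, the gap is constant along the line of $v$. So if $v$ is not a head, its child in direction $3$ lies above the corresponding child of the head. The latter is still in $V$, and hence the former is not retained.

This completes the induction. The run is finite and cannot stop while $V$ meets $T$, so all points of $T$ are cut.

\emph{Step 5: counting.} For $r=0,\dots,R-1$, leave the current line of stage $2r$ after $n_r$ steps, where $0\le n_r\le1/(4R\tau_{2r})$. The first coordinate stays at most $\sum_r2n_r\tau_{2r}\le1/2$. Hence stage $2R$ has at least $\prod_{r=0}^{R-1}\big((25/6)^r/R\big)$ heads.
\end{proof}

\subsection{Lower bounds for four or more objectives}

We now describe vertices by words. Fix positive numbers $t_0>t_1>\cdots$ whose finite subsets have distinct sums. For a word $\sigma=\sigma_1\cdots\sigma_k$ over $\{1,\dots,p\}$, of length $|\sigma|=k$, put
\[
v(\sigma)=t_0e^{\sigma_1}+\dots+t_{k-1}e^{\sigma_k}.
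\]
The coordinate $v_i(\sigma)$ determines the positions of the letter $i$ in $\sigma$. The sum of the coordinates depends only on $|\sigma|$ and increases with it. Therefore
\begin{equation}\label{eq:long}
v(\sigma')\not\le v(\sigma)\qquad\text{if }\sigma'\ne\sigma\text{ and }|\sigma'|\ge|\sigma| .
\end{equation}

Let $d<p$, and let $F$ be a finite set of words over $\{1,\dots,d\}$ that is closed under taking prefixes. We call $F$ \emph{protected} if its words of each length have a linear order $\preceq$ such that
\begin{equation}\label{eq:prot}
v(\pi'l)\not\le v(\pi ij)
\end{equation}
whenever $\pi ij\in F$, $\pi'\in F$, $|\pi'|=|\pi|$, $\pi'\succeq\pi$, $l\le d$ and $\pi'l\ne\pi i$. Here $i,j,l$ are single letters.

Our main choice of step lengths is the following. Let $\eta\in(0,1/p]$ be rational, let $0<\tau\le1/4$, and put
\begin{equation}\label{eq:geo}
\rho=1-\eta,\qquad t_k=\tau\rho^k,\qquad c_i=\eta\ \ (i\le d),\qquad c_i=\frac{1-d\eta}{p-d}\ \ (i>d).
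\end{equation}
Subset sums are distinct, because a rational number in $(0,1)$ is not a root of a nonzero polynomial with coefficients $0,\pm1$. All weights $c_i$ are at least $\eta$. For words over $\{1,\dots,d\}$ we have $\langle c,v(\sigma)\rangle=\tau-t_{|\sigma|}$.

\begin{lemma}\label{lem:transfer}
Assume \eqref{eq:geo}. Let $F$ be protected, with $v(\sigma)\le e/2$ and $|\sigma|\le K$ for all $\sigma\in F$, and let $t_K>\eps$. For the largest-gap rule, and for the best-first rule with weights $c$, there is a linear fractional problem on which the rule makes at least $|F|$ cuts, however ties are broken. For suitable tie-breaking, both rules also make at least $|F|$ cuts on the linear problem
\begin{equation}\label{eq:LP}
f(x)=x,\qquad\cS=\{x\in[0,e]\mid\langle c,x\rangle\ge\tau\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $T\supseteq F$ be the set of words over $\{1,\dots,d\}$ with $|\sigma|\le K$ and $v(\sigma)\le e/2$. Give the words of each length in $T$ distinct positive integer ranks $r(\sigma)$. The words outside $F$ come first, followed by those of $F$ in the order $\preceq$.

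The points $v(\sigma)+t_{|\sigma|}e$, $\sigma\in T$, lie in the interior of $[0,e]$ and on the hyperplane $\langle c,y\rangle=\tau$. They are distinct, since the last coordinate determines $|\sigma|$. So they form an antichain. Furthermore,
\begin{equation}\label{eq:exit}
v(\sigma i)\not\le v(\sigma')\qquad\text{if }\sigma,\sigma'\in T,\ i\le p,\ \sigma i\notin T,
\end{equation}
because then $i>d$, or $|\sigma i|>K$, or $v(\sigma i)$ has a coordinate above $1/2$.

For small $\delta>0$ we perturb the steps to $\tilde t(\sigma)=t_{|\sigma|}+\xi(\sigma)$, $\sigma\in T$, where
\[
\begin{aligned}
&\xi(\emptyset)=0,\quad \xi(\pi i)=-\delta r(\pi)&&\text{for the largest-gap rule},\\
&\xi(\sigma)=\delta^{K+1-|\sigma|}r(\sigma)&&\text{for the best-first rule}.
\end{aligned}
\]
Put $\tilde v(\emptyset)=0$ and $\tilde v(\sigma i)=\tilde v(\sigma)+\tilde t(\sigma)e^i$. The relation $\not\le$ is open, and only finitely many words are involved. Hence for small $\delta$ the relations \eqref{eq:long}, \eqref{eq:prot} and \eqref{eq:exit} hold for $\tilde v$, and the points $\tilde v(\sigma)+\tilde t(\sigma)e$ still form an antichain in $[0,e]$.

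Lemma \ref{lem:real} gives a problem with $t(\tilde v(\sigma))=\tilde t(\sigma)$ on $T$ and $\varphi^*\ge\tau-O(\delta)$. We identify words with their vertices. Since $t_K>\eps$, the rule does not stop while $V$ meets $T$.

Within $T$, the rule prefers shorter words. Among words of equal length, it prefers those whose parent has smaller rank. This is immediate for the largest-gap rule. For the best-first rule it follows from
\[
\varphi(\tilde v(\pi i))=\tau-t_{|\pi|+1}+\eta\,\delta^{K+1-|\pi|}\big(r(\pi)+O(\delta)\big).
\]

The words of length one in $F$ are retained at the first cut. Suppose that $\pi i$ is cut and that $\pi ij\in F$. By \eqref{eq:exit}, no vertex outside $T$ is below $\pi ij$. Any other member of $V\cap T$ is either longer than $\pi i$, or has the form $\pi'l$ with $|\pi'|=|\pi|$ and $r(\pi')\ge r(\pi)$. In the first case \eqref{eq:long} applies. In the second case $\pi'\in F$ and $\pi'\succeq\pi$, so \eqref{eq:prot} applies. Thus $\pi ij$ is retained. By induction, every word of $F$ enters $V$ and is cut.

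In problem \eqref{eq:LP} we have $\varphi^*=\tau$ and $t(v(\sigma))=t_{|\sigma|}$ on $T$. The same argument applies with $\xi=0$ if ties are broken by the rank of the parent.
\end{proof}

It remains to find large protected families. For $d=2q$, call the letters $a\le q$ \emph{low} and the letters $\bar a=q+a$ \emph{high}. A word is \emph{paired} if it is a prefix of a word $a_1\bar a_1a_2\bar a_2\cdots$ with low letters $a_1,a_2,\dots$. The next lemma does not need \eqref{eq:geo}.

\begin{lemma}\label{lem:paired}
Relation \eqref{eq:prot} holds whenever $\pi ij$ and $\pi'$ are paired, $|\pi'|=|\pi|$, $l\le d$ and $\pi'l\ne\pi i$. Hence every finite prefix-closed set of paired words is protected.
\end{lemma}

\begin{proof}
Let $k=|\pi|$ and suppose that $v(\pi'l)\le v(\pi ij)$. The points $v(\pi)$ and $v(\pi')$ have the same sum of low coordinates and the same sum of high coordinates. The letters $i$ and $j$ are of different kinds. If $l$ were of the same kind as $j$, the coordinate sum of that kind would be larger for $\pi'l$ than for $\pi ij$, by $t_k-t_{k+1}$. So $l$ is of the same kind as $i$.

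The two sums of this kind are then equal, and hence so are all coordinates of this kind. Thus $\pi'l$ and $\pi i$ have the same letters of this kind in the same positions. If the kind is low, this gives $\pi'l=\pi i$, which is excluded. If it is high, then $l=i$, and $\pi'$ differs from $\pi$ only in its last letter $b$. In that case $v_b(\pi'l)-v_b(\pi ij)\ge t_{k-1}-t_{k+1}>0$, a contradiction.
\end{proof}

Paired words give exponential families when $p\ge5$. For $p=4$ only three letters are available, and the order $\preceq$ must be chosen with care.

\begin{lemma}\label{lem:blocks}
Assume \eqref{eq:geo} with $d=3$ and $\eta\le1/10$. For every integer $R\ge0$ there is a protected family of at least $(2\rho^3)^R$ words, all of length at most $3R$.
\end{lemma}

\begin{proof}
We may assume $R\ge1$, and we write only the first three coordinates. The blocks $123$ and $231$, started with a step of length $1$, add $(1,\rho,\rho^2)$ and $(\rho^2,1,\rho)$ respectively. The second vector minus the first is $\eta h$, where $h=(-1-\rho,\,1,\,\rho)$.

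Define the \emph{position} of a word of $r$ blocks as $\eta\sum_{k<r}s_k\rho^{3k}$, where $s_k=1$ if block number $k+1$ is $231$, and $s_k=0$ otherwise. The vertices of two such words differ by $\tau h$ times the difference of their positions. Put $\kappa=1/(1+\rho+\rho^2)$. The $2^R$ words of $R$ blocks have positions in $[0,\kappa(1-\rho^{3R})]$. This range is covered by at most $\rho^{-3R}$ intervals of length $\kappa\rho^{3R}$. One of these intervals contains the positions of at least $(2\rho^3)^R$ words. Let $F$ consist of these words and their prefixes.

The positions of two words of $r$ blocks in $F$ differ by at most $\kappa\rho^{3R}+\kappa(\rho^{3r}-\rho^{3R})=\kappa\rho^{3r}$. So their vertices differ by $s\,t_{3r}h$ with $|s|\le\kappa$. As $\rho\ge9/10$, this gives
\begin{equation}\label{eq:narrow}
|s|(1+\rho)<\rho .
\end{equation}

We order $F$ as follows.
\begin{itemize}
\item Words of length $3r$ are ordered by increasing position.
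\item Among words of length $3r+1$, those ending in $2$ precede those ending in $1$. Each group is ordered by the position of the first $r$ blocks.
\item A word of length $3r-1$ has a unique one-letter extension in $F$. These words are ordered by the position of that extension.
\end{itemize}

We must show that $z=v(\pi'l)$ is not below $g=v(\pi ij)$. If $\pi'=\pi$, then $l\ne i$ and $z_l-g_l\ge t_{|\pi|}-t_{|\pi|+1}>0$. So let $\pi'\succ\pi$, and choose $r$ with $|\pi|\in\{3r-1,3r,3r+1\}$. Take $t_{3r}$ as the unit of length, and take the vertex of the first $r$ blocks of $\pi ij$ as the origin. The word of $r$ blocks associated with $\pi'$ then has vertex $sh$, where $s$ satisfies \eqref{eq:narrow}.

\emph{Case 1: $|\pi|=3r$.} Here $s>0$ and $z=sh+e^l$, and $g$ is $(1,\rho,0)$ or $(0,1,\rho)$. For the first value, $z_3>g_3$. For the second, $z_l>g_l$, where we use \eqref{eq:narrow} if $l=1$.

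\emph{Case 2: $|\pi|=3r+1$.} If $\pi'$ ends in $2$, so does $\pi$. Then $s>0$ and $z_2\ge s+1>g_2$.

Otherwise $z=sh+e^1+\rho e^l$. If $l=1$, then $z_1>1\ge g_1$ by \eqref{eq:narrow}. So let $l\in\{2,3\}$. If $\pi$ ends in $1$, then $s>0$ and $g=(1,\rho,\rho^2)$, and hence $z_l>g_l$.

If $\pi$ ends in $2$, then $g=(\rho^2,1,\rho)$. Suppose that $z\le g$. The first coordinate gives $s\ge\eta$. The third coordinate then excludes $l=3$. For $l=2$ the second coordinate gives $s\le\eta$. But $s=\eta$ would make the distinct words $\pi'23$ and $\pi31$ have the same vertex, which is impossible.

\emph{Case 3: $|\pi|=3r-1$.} Let $\pi'b$ be the extension of $\pi'$ in $F$, so that $b\in\{1,3\}$. Here $s>0$ and $z=sh+\rho^{-1}(e^l-e^b)$, and $g$ is $e^1$ or $e^2$. The inequality $z_2>0$ settles $g=e^1$. Let $g=e^2$. If $l=2$, then $z_2>1$. If $l=3$ or $l=b$, then $z_3>0$. In the remaining case $l=1$ and $b=3$, and $z_1>0$ by \eqref{eq:narrow}.
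\end{proof}

\subsection{The worst-case bounds}

\begin{theorem}\label{thm:main}
There is an absolute constant $\eps_0>0$ with the following property. For $\eps\le\eps_0$, define $\underline N_p$ and $\overline N_p$ by the table
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|c}
 &\underline N_p&\overline N_p\\ \hline
p=2& 1/(2\eps)-1 & 2\lceil2/\eps\rceil\\
p=3& \exp\big(\tfrac13\ln^2(1/\eps)\big) & \exp\big(5\ln^2(1/\eps)\big)\\
p=4& \tfrac23\exp\big(1/(50\eps)\big) & 4^{4/\eps+1}\\
p\ge5& \big(\lfloor(p-1)/2\rfloor!\big)^{\lfloor1/(4\eps)\rfloor} & p^{\,p/\eps+1}
\end{array}
\]
\begin{enumerate}
\item[i)] Every run of POA, with any rule, makes at most $\overline N_p$ cuts.
\item[ii)] For the largest-gap rule, and for the best-first rule with a suitable linear objective, there is a linear fractional problem (QVP) on which every run makes at least $\underline N_p$ cuts.
\end{enumerate}
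In particular, for $p\ge4$ the logarithm of the worst-case number of cuts of either rule is $\Theta(p\ln p/\eps)$, with absolute constants.
\end{theorem}

\begin{proof}
Part i) follows from Lemmas \ref{lem:tree}, \ref{lem:two} and \ref{lem:three}, since $3/\ln2<5$. We prove ii).

For $p=2$, take problem \eqref{eq:LP} with $c=(\frac12,\frac12)$ and $\tau=\frac12$. A vertex of depth $k$ has $t(v)=\varphi^*-\varphi(v)=2^{-k-1}$. As in the proof of Lemma \ref{lem:two}, a child above another member of $V$ would lie in $\Y^+$. All children have positive gap and lie in $[0,e]$, so all are retained.Every vertex with $2^{-k-1}>\eps$ is cut, and there are at least $1/(2\eps)-1$ of these.

For $p=3$, take the largest $R$ allowed in Lemma \ref{lem:low3}. Then
\[
\ln N\ge(1-o(1))\,\frac{\ln^2(1/\eps)}{2\ln(25/6)},
\]
and $2\ln(25/6)<3$.

For $p=4$, let $\eta$ be rational with $2\eps<\eta\le1/10$, and let $\tau=\eta/2$. Then $\sum_kt_k=1/2$, so $v(\sigma)\le e/2$ for all words. Let $R$ be the largest integer with $t_{3R}>\eps$. Since $\ln(1/\rho)\le10\eta/9$, we have $R+1\ge\frac3{10\eta}\ln\frac\eta{2\eps}$. Also $2\rho^3\ge1.458$ and $\frac3{10}\ln1.458>\frac19$. Lemmas \ref{lem:transfer} and \ref{lem:blocks} give
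\begin{equation}\label{eq:four}
N\ge\frac23\Big(\frac\eta{2\eps}\Big)^{1/(9\eta)} .
\end{equation}
Any rational $\eta\in[5\eps,6\eps]$ now yields the stated bound.

For $p\ge5$, let $q=\lfloor(p-1)/2\rfloor$, $\tau=2\eps$, $R=\lfloor1/(4\eps)\rfloor$ and $K=2qR$. Choose $\eta$ so small that $\rho^K>1/2$. Let $F$ consist of the paired words of length $K$ whose low letters form $R$ consecutive permutations of $1,\dots,q$, together with their prefixes. Each letter occurs at most $R$ times, so $v(\sigma)\le e/2$ on $F$. Since $|F|\ge(q!)^R$, Lemmas \ref{lem:transfer} and \ref{lem:paired} complete the proof.
\end{proof}

\begin{remark}
The proof of \cite[Lemma 4.4]{TA} asserts that cutting $v$ lowers the volume of the copolyblock, taken in an enlarged box, by at least the volume of $[v,w(v)]$. This would give $N=O(\eps^{-p})$, so it cannot hold for $p\ge3$. The reason is that other vertices may continue to cover almost all of $[v,w(v)]$. Finite termination remains true by Lemma \ref{lem:tree}.
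\end{remark}

The exponential examples use objectives with very unequal weights. The next theorem shows that this is necessary, and determines the effect of the weights.

\begin{theorem}\label{thm:weights}
Let $p\ge4$ and $q=\lfloor(p-1)/2\rfloor$, and let $\eta$ be rational with $2\eps<\eta\le\min\{1/p,1/10\}$. Consider the best-first rule with linear objectives whose weights are all at least $\eta$.
\begin{enumerate}
\item[i)] Every run satisfies $N\le p^{2+(p+1)/\eta}\,(\eta/\eps)^{(\ln p)/\eta}$.
\item[ii)] For some such objective and some linear fractional problem, every run satisfies \eqref{eq:four} if $p=4$, and $N\ge q^{-1}\big(\eta/(2\eps)\big)^{(2\ln q)/(5\eta)}$ if $p\ge5$.
\end{enumerate}
Thus the worst-case exponent of $1/\eps$ is $\Theta((\ln p)/\eta)$. For equal weights and $p\ge10$, it is $\Theta(p\ln p)$.
\end{theorem}

\begin{proof}
i) Put $\gamma(v)=\varphi^*-\varphi(v)$. By Proposition \ref{prop:cut}, every cut vertex has $\gamma(v)\ge0$. By \eqref{eq:deficit}, a step from $v$ has length at least $\max\{\gamma(v),\eps\}$, and it lowers $\gamma$ by at least $\eta$ times its length. Consider a path of cut vertices. At most $p/\eta$ of its steps start with $\gamma>\eta$, because such steps are longer than $\eta$. At most $1+\eta^{-1}\ln(\eta/\eps)$ steps start with $\eps<\gamma\le\eta$, because each multiplies $\gamma$ by at most $1-\eta$. At most $1/\eta$ steps start with $\gamma\le\eps$. A tree of depth $D$ with at most $p$ children per vertex has at most $p^{D+1}$ vertices, and the bound follows.

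ii) The case $p=4$ was proved above. For $p\ge5$, take $\tau=\eta/2$ and the largest $R$ with $t_{2R}>\eps$. Since $\ln(1/\rho)\le5\eta/4$, we have $R+1\ge\frac2{5\eta}\ln\frac\eta{2\eps}$. Apply Lemmas \ref{lem:transfer} and \ref{lem:paired} to all paired words of length at most $2R$, of which there are at least $q^R$.
\end{proof}

Finally, the superpolynomial behaviour can be removed by changing only the selection rule.

\begin{theorem}\label{thm:dfs}
With the depth-first rule, POA makes at most $(pm^2)^p$ cuts. It ends with $\Y\subseteq P(V)$ and $t(v)\le\eps$ for all $v\in V$.
\end{theorem}

\begin{proof}
Let $z$ be a vertex of the tree, and suppose that the path to $z$ leaves $v$ in direction $i$. We claim that
\begin{equation}\label{eq:block}
z_j<w_j(v)\qquad\text{for all } j>i.
\end{equation}
This is clear if $z$ is a child of $v$. Otherwise, suppose that $z_j\ge w_j(v)$ for some $j>i$. Then $z\ge v+t(v)e^j$, so this child lies in $[0,e]$. After $v$ is cut, $V$ contains a vertex $u\le v+t(v)e^j$, which is either this child or an older vertex. Until $z$ is created, $V$ always contains an ancestor of $z$ that has gap greater than $\eps$ and is preferred to $u$. Thus $u$ is still in $V$ when the parent of $z$ is cut, and $z$ is not retained. This contradiction proves \eqref{eq:block}.

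Define $y$ by $y_j=\eps\lfloor z_j/\eps\rfloor$. If the step leaving $v$ is not the last step in direction $i$ on the path, then $z_i>w_i(v)+\eps$, and so $y_i>w_i(v)$. Together with \eqref{eq:block}, this gives
\[
i=\max\{j\mid y_j\ge w_j(v)\}.
\]
For each direction, record the index of its last step on the path, or $0$ if it is not used. These $p$ numbers give the length of the path and the directions of the steps they mark. The displayed formula gives every other step, successively from the root. Hence $z$ is determined by $y$ and these numbers. There are at most $m^p$ choices for $y$, and by Lemma \ref{lem:tree} at most $(pm)^p$ choices for the numbers. The last assertion follows from Proposition \ref{prop:cut} and the stopping test.
\end{proof}

\section{Examples}

The problems supplied by Lemma \ref{lem:real} have very many variables, and they depend on $\eps$. The following problems have at most five variables and do not depend on $\eps$. All iteration counts are proved lower bounds, not results of simulations.

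\begin{example}
Let $f(x)=x$ on
\[
\cS=\{x\in[0,1]^4\mid x_1+x_2+x_3+97x_4\ge1/2\}.
\]
This is \eqref{eq:LP} with $\eta=1/100$ and $\tau=1/200$. By Lemmas \ref{lem:transfer} and \ref{lem:blocks}, for every $\eps<1/200$ there is a way of breaking ties for which the largest-gap rule makes at least $\frac23(200\eps)^{-11}$ cuts. The same holds for the best-first rule with $c=(1,1,1,97)/100$. Smaller values of $\eta$ give linear programs in four variables with arbitrarily large exponents.
\end{example}

\begin{example}
In this example the way ties are broken plays no role. Take \eqref{eq:LP} with $p=5$, $d=4$, $\rho=0.99$, $\tau=1/200$ and $c=(1,1,1,1,96)/100$. Put $\gamma(y)=\tau-\langle c,y\rangle$. Let $h(y)$ be the distance, in the maximum norm, from the point $(\rho y_1-y_3,\ \rho y_2-y_4)$ to the set $\{(0,0),(\gamma(y),0),(0,\gamma(y))\}$. We apply the best-first rule to the piecewise linear objective
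\[
\varphi(y)=\langle c,y\rangle-\frac1{400}\min\big\{h(y),\ \max\{\gamma(y),0\}\big\}.
\]
Raising one coordinate by $s$ changes the minimum by at most $2s$, so $\varphi$ is strictly increasing in each variable. On $\cS$ it equals $\langle c,y\rangle$, so $\varphi^*=\tau$.

Let $\sigma$ be a word of length $k$ over $\{1,2,3,4\}$. Then $t(v(\sigma))=\gamma(v(\sigma))=t_k$, and for $a=1,2$,
\[
\rho v_a(\sigma)-v_{\bar a}(\sigma)=\sum_{\sigma_l=a}t_l-\sum_{\sigma_l=\bar a}t_{l-1}.
\]
Since subset sums are distinct, $h(v(\sigma))=0$ exactly when $\sigma$ is paired. Hence $\varphi(v(\sigma))$ lies in $[\tau-1.0025\,t_k,\ \tau-t_k]$, and it equals the right endpoint exactly for paired words. These intervals are disjoint, because $1.0025\rho<1$.

So when a paired word is cut, every other vertex in $V$ with $y_5=0$ is either longer, or paired and of the same length. Vertices with $y_5>0$ cannot lie below a word. By \eqref{eq:long} and Lemma \ref{lem:paired}, all paired children are retained.

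While $V$ contains a paired word with $t_k>1.0025\,\eps$, the selected vertex $v$ has $\varphi(v)\le\tau-t_k$. Therefore $t(v)\ge\gamma(v)>\eps$ and $\varphi^*-\varphi(v)>\eps$, and the rule does not stop. It follows that $N\ge2^R$ whenever $t_{2R}>1.0025\,\eps$.

The initial gap is $\tau$, and $0.99^{228}>0.101$. Thus the tolerance $\eps=\tau/10$ already requires at least $2^{114}>10^{34}$ cuts. With complete updates, Lemma \ref{lem:two} bounds the number of iterations by $5\cdot4000^4<2\cdot10^{15}$.
\end{example}

\begin{example}
A single convex problem can have a logarithmic rate of convergence. Fix $\beta>1$. Choose rationally independent numbers $t_k$ of exact order $k^{-\beta}$ such that $\sum_kt_k\le1/2$ and the numbers $a_k=1-t_{k+1}/t_k$ decrease and lie in $(0,1/4)$. A sufficiently small perturbation of $(k+k_0)^{-\beta}$, with $k_0$ large, has these properties.

Join the points $(t_0+\dots+t_{k-1}+4t_k,\ t_k)$, $k\ge0$, by segments, and add their limit point. The slopes are $-a_k/(1-4a_k)$. So we obtain the graph of a continuous, convex, strictly decreasing function $\psi$ on a compact interval $J$. Let $f(x)=x$ on
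\[
\cS=\{x\in[0,1]^5\mid x_1+\dots+x_4\in J,\ \ x_5\ge\psi(x_1+\dots+x_4)\}.
\]
For a word $\sigma$ over $\{1,2,3,4\}$, the point $v(\sigma)+t_{|\sigma|}e$ lies in $\cS$ and satisfies the last constraint with equality. It is therefore in $\WMin\Y^+$, and $t(v(\sigma))=t_{|\sigma|}$.

Use the largest-gap rule, and break ties by cutting paired words last. As in the previous example, all paired children of paired words are retained. Hence $N\ge2^R$ whenever $t_{2R}>\eps$, which gives $N\ge\exp\Omega(\eps^{-1/\beta})$. Equivalently, the largest gap after $N$ cuts is $\Omega((\ln N)^{-\beta})$. By Lemma \ref{lem:tree}, it is $O(1/\ln N)$ for every problem in fixed dimension.
\end{example}

\section{Conclusion}

With its usual selection rules, the single-vertex polyblock algorithm has a worst case that is linear in $1/\eps$ in dimension two, quasi-polynomial in dimension three, and exponential in every higher dimension. This already happens for linear fractional multiobjective programs. Removing improper vertices does not prevent it, because very many almost equal vertices can all remain proper.

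The lower bounds concern exact projections and the update of Section 2, without further box reduction techniques. Three changes each restore a polynomial bound in fixed dimension: depth-first selection (Theorem \ref{thm:dfs}), the complete update (Lemma \ref{lem:two}), and rounding every step length down to a multiple of $\eps$, which confines the vertices to $m^p$ grid points. We have not determined the worst case of first-in first-out selection, or of the best-first rule for a generic linear objective on a convex outcome set.

\end{document}
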